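# Time Consistency Is Equivalent to Rectangularity in Multistage Utility Preference Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage expected utility maximization when the utility functions are only known to lie in an ambiguity set and policies are ranked by their worst case. Liu, Chen and Xu proved that this model is time consistent, and is solved by a Bellman recursion, if the utility function can be selected separately at every history. We replace their sufficient condition by a characterization that covers arbitrary coupling across stages and histories. For normalized utility functions and any data process that branches at every history, the model is time consistent for all problems if and only if the ambiguity set is rectangular. For concave Lipschitz utilities, any failure of rectangularity is exposed by a linear problem with one scalar decision. We also prove a quantitative form of the equivalence. We then determine which state-independent sets are time consistent, and show that on the others the recursion loses at most $(T-1)/e$ over $T$ stages, with a sharp constant. Finally, for Kantorovich balls with a concave center, we improve the error bound for piecewise linear approximation from first to second order.

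**Key words:** preference robust optimization, time consistency, rectangularity, state-independent utility, Kantorovich ball

## 1. Introduction

A multistage plan is useful only if the decision maker (DM) who draws it up is willing to follow it later. When the utility function and the probability distribution are known, Bellman's principle guarantees this. When either is ambiguous and plans are ranked by their worst case, the guarantee depends on the structure of the ambiguity.

Maccheroni [15] axiomatizes worst-case evaluation over a set of utility functions. Armbruster and Delage [1] and Hu and Mehrotra [12] develop it into an optimization model, known as preference robust optimization (PRO). Liu, Chen and Xu [14] carry the model to several stages. Their main theorem [14, Theorem 1] concerns state-dependent ambiguity sets, in which a utility function is selected freely at each history. Under Lipschitz conditions, it gives time consistency and a Bellman recursion. The proof goes through rectangularity, that is, equality of the overall worst case and the nested one. They also give a two-stage example in which a state-independent set is time inconsistent. Wu, Xu and Zheng [20] obtain recursions for ambiguous spectral risk preferences, and Gadot et al. [8] show that the robust recursion can be incorrect under coupled reward uncertainty. These works do not settle whether a set of utility functions can be time consistent without being rectangular.

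For ambiguous probabilities, the corresponding question is well understood. Epstein and Schneider [6] derive rectangularity from dynamic consistency; see also Shapiro [17]. Grand-Clément, Si and Wang [10] characterize the uncertainty sets for which robust Markov decision processes admit dynamic programming. The usual necessity argument compares a random payoff with a constant, on which all priors agree; see Yanç [21, Proposition 5.5] for a recent instance.

This argument is unavailable in PRO, because a sure reward $y$ is worth $u(y)$, which is the unknown quantity. Agreement is guaranteed only on lotteries over the best and worst outcomes, and a node with two children has just four of them. The general result of Gérard, De Lara and Chancelier [9] turns time consistency into a nested formula, but does not make that formula additive. Indeed, additivity can fail when the utilities are not normalized (Section EC.2).

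This paper makes four contributions.

First, we prove that time consistency, validity of the Bellman recursion and rectangularity are equivalent (Theorem 1). The main step is the passage from time consistency to rectangularity. It holds for each fixed data process, including a binary scenario tree, and needs only problems with one scalar decision. In the other direction, we replace the Lipschitz conditions of [14] by semicontinuity.

Second, we show that the equivalence is stable. The distance from rectangularity equals the worst-case loss of the recursion, and it is small whenever time inconsistency is small (Theorem 2).

Third, we replace the counterexample of [14] by an exact criterion for state-independent sets, and find the largest possible loss of the recursion on such sets (Theorem 3).

Fourth, for Kantorovich balls with a concave center, we improve the first-order error bound in [14, Theorem 2] to a second-order bound that is tight within a factor of two (Theorem 4).

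Section 2 sets up the decision problems, and Section 3 presents the robust model and the first three theorems. Section 4 treats Kantorovich balls, and Section 5 concludes. Proofs and examples are collected in the Electronic Companion.

## 2. Multistage expected utility models

Let $\xi_1,\dots,\xi_T$ be random vectors, with $T\ge2$. Write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ and $\mathcal F_t=\sigma(\xi_{[t]})$, with $\mathcal F_0$ trivial. We fix regular conditional distributions, so that the conditional expectation $\mathbb E_{t-1}$ is defined at every history $\xi_{[t-1]}$. A *stage-$t$ reward* is a Borel function of $\xi_{[t]}$ with values in $[a,b]$. A *reward process* $Z=(Z_1,\dots,Z_T)$ consists of one reward for each stage.

As in [14, Section 4], let $\mathscr U$ be the set of continuous nondecreasing functions on $[a,b]$ with $u(a)=0$ and $u(b)=1$, equipped with the uniform norm. A *utility process* is a sequence $\vec u=(u_1,\dots,u_T)$ in which $u_t(\cdot,\xi_{[t-1]})\in\mathscr U$ is Borel in the history. We usually omit the second argument.

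A *problem* consists of the following data for $t=1,\dots,T$:

- a Borel reward function $h_t(x_t,\xi_{[t]})\in[a,b]$ that is upper semicontinuous (usc) in $x_t\in\mathbb R^{n_t}$;
- a feasible set $\mathscr X_t(x_{[t-1]},\xi_{[t-1]})$ that is nonempty and compact, has a Borel graph, and is usc as a set-valued map of $x_{[t-1]}$.

We let $h_t$ depend on the whole history. On a scenario tree whose nodes carry distinct values, this is the same as the form $h_t(x_t,\xi_t)$ in [14].

A *policy* $x$ is a sequence of Borel functions $x_t(\xi_{[t-1]})\in\mathscr X_t(x_{[t-1]},\xi_{[t-1]})$. It generates the rewards $Z_t^x=h_t(x_t,\xi_{[t]})$. A DM who knows $\vec u$ maximizes $\mathbb E\sum_t u_t(Z_t^x)$.

## 3. Robust models

### 3.1. Multistage PRO models

An *ambiguity set* is any nonempty set $\mathcal U$ of utility processes. Define

$$
\Phi_t(Z)=\operatorname*{ess\,inf}_{\vec u\in\mathcal U}\ \mathbb E_{t-1}\sum_{s=t}^T u_s(Z_s).
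$$

The multistage PRO model is

$$
v^*=\sup_x\ \Phi_1(Z^x). \tag{1}
$$

Let $\mathcal U_t(\xi_{[t-1]})$ be the closure of $\{u_t(\cdot,\xi_{[t-1]}):\vec u\in\mathcal U\}$. We impose the following measurability condition throughout.

**Assumption 1.** There is a countable subset of $\mathcal U$ whose stage-$t$ components are dense in $\mathcal U_t(\xi_{[t-1]})$ for every $t$ and every history.

Both kinds of sets in [14] satisfy it. A *state-dependent* set consists of all Borel selections of given measurable closed-valued maps $\mathcal U_t(\cdot)$, and a Castaing representation supplies the countable subset. A *state-independent* set is a product $U_1\times\dots\times U_T$ of subsets of the separable space $\mathscr U$, with no dependence on the history.

### 3.2. Time consistency

A policy $x$ *solves the stage-$t$ subproblem* if $\Phi_t(Z^x)\ge\Phi_t(Z^{x'})$ almost surely for every policy $x'$ that agrees with $x$ before stage $t$.

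**Definition 1 (Time consistency).** A problem is *weakly time consistent* if some optimal policy solves all the subproblems. It is *time consistent* if optimal policies exist and each of them solves all the subproblems.

The second notion is [14, Definition 2], with existence added to exclude vacuous cases.

#### 3.2.1. Rectangularity and the recursion

Define the one-stage and nested worst cases by

$$
\rho_t(Y)=\inf_{u\in\mathcal U_t(\xi_{[t-1]})}\mathbb E_{t-1}u(Y),
\qquad
\Psi_t(Z)=\mathbb E_{t-1}\sum_{s=t}^T\rho_s(Z_s).
$$

By Assumption 1, $\rho_t(Y)$ is Borel and is a version of $\operatorname*{ess\,inf}_{\vec u}\mathbb E_{t-1}u_t(Y)$. The tower property gives $\Phi_t\ge\Psi_t$.

**Definition 2 (Rectangularity).** The set $\mathcal U$ is *rectangular* if $\Phi_1(Z)=\Psi_1(Z)$ for every reward process $Z$.

This is the identity in [14, Definition 3], with the projections of $\mathcal U$ as the stagewise sets. State-dependent sets are rectangular [14, Proposition 1]: at each history, select the first member of the countable family that comes within $\varepsilon$ of $\rho_t(Z_t)$.

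The associated recursion is $V_{T+1}=0$ and

$$
V_t(x_{[t-1]},\xi_{[t-1]})=\max_{x_t\in\mathscr X_t(x_{[t-1]},\xi_{[t-1]})}\ \inf_{u\in\mathcal U_t(\xi_{[t-1]})}\mathbb E_{t-1}\big[u(h_t(x_t,\xi_{[t]}))+V_{t+1}(x_{[t]},\xi_{[t]})\big]. \tag{2}
$$

A *Bellman policy* attains the maximum in (2) almost surely at every stage. Such policies exist by Lemma EC.1.

#### 3.2.2. Characterization of time consistency

**Assumption 2.** (a) Every set $\mathcal U_t(\xi_{[t-1]})$ is compact. (b) For each $t\ge2$ there is an event $A_t\in\mathcal F_t$ with $p_t=\mathbb P(A_t\mid\mathcal F_{t-1})\in(0,1)$ almost surely.

Part (a) is also assumed in [14, Theorem 1]. Part (b) holds on any scenario tree whose non-leaf nodes have at least two children.

For $t\ge2$, a *stage-$t$ test problem* has $\mathscr X_t=[0,1]$ and no choice at any other stage. Its rewards are arbitrary before stage $t$ and equal to $a$ afterwards. Its stage-$t$ reward is affine in $x_t$ on each of $[0,\frac12]$ and $[\frac12,1]$. The test problem is *linear* if that reward is affine on $[0,1]$.

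The following is our main result.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) The set $\mathcal U$ is rectangular.*

*(ii) In every problem, $v^*=V_1$ and the optimal policies are exactly the Bellman policies.*

*(iii) Every problem is time consistent.*

*(iv) Every test problem is weakly time consistent.*

*Suppose also that the functions in each $\mathcal U_t(\xi_{[t-1]})$ are concave and have a common Lipschitz modulus $\kappa_t(\xi_{[t-1]})$. Then these conditions are equivalent to:*

*(v) Every linear test problem is weakly time consistent.*

**Remark 1.** The implications from (i) to (ii) and (iii) do not use Assumption 2 or the normalization. They hold for real-valued rewards and any uniformly bounded family of continuous nondecreasing utilities on $\mathbb R$. They therefore contain [14, Theorem 1], whose proof also uses a uniform bound. The converse fails without branching, and it fails without normalization; see Section EC.2.

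**Remark 2.** Test problems on a finite tree have optimal policies, by compactness. So do linear test problems in the concave Lipschitz case, since their objective is concave and continuous on a weakly compact convex subset of $L^2$. In both cases, every nonrectangular set admits a problem that has optimal policies, none of which the DM would follow.

The idea behind necessity is as follows. Suppose that a sure reward has worst-case utility $s$, and that its worst case is compatible with the worst case of the earlier rewards. Mixing it with $a$ or $b$ on the event $A_t$ or its complement gives compatible lotteries of value $p_ts$ and $p_t+(1-p_t)s$. Time consistency lets us exchange these lotteries for sure rewards and repeat. The values reached are dense in $[0,1]$. The two maps are familiar from chained gambles in utility assessment [7].

To quantify the equivalence, put

$$
\Delta=\sup_Z\,[\Phi_1(Z)-\Psi_1(Z)],\qquad \theta_t=\max\{p_t,1-p_t\}.
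$$

Let $\Gamma_t$ be the supremum, over all stage-$t$ test problems, of

$$
v^*-\sup\{\Phi_1(Z^x): x\text{ solves the stage-}t\text{ subproblem}\}.
$$

Thus $\Gamma_t$ is the most that the DM can gain by committing to a single stage-$t$ decision in advance.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) In every problem, $0\le v^*-V_1\le\Delta$ and every Bellman policy is $\Delta$-optimal. For every $\varepsilon>0$, there is a problem in which all Bellman policies fall short of $v^*$ by at least $\Delta-\varepsilon$.*

*(ii) For every integer $k\ge1$,*

$$
\max_{2\le t\le T}\Gamma_t\ \le\ \Delta\ \le\ \sum_{t=2}^T\big(k\,\Gamma_t+\mathbb E[\theta_t^k]\big). \tag{3}
$$

In particular, if $\theta_t\le\theta<1$ and $\Gamma_t\le\gamma$ for all $t$, with $0<\gamma<1$, then $\Delta\le(T-1)\gamma(2+\ln\gamma/\ln\theta)$.

### 3.3. State-independent ambiguity sets

Let $\mathcal U=U_1\times\dots\times U_T$ with each $U_t$ compact, and put $\underline u_t(y)=\min_{u\in U_t}u(y)$. Let $K_t\le\infty$ be the number of points in the support of $\xi_{[t]}$.

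**Theorem 3.** *(i) Let Assumption 2(b) hold and let $\xi_1$ be nonconstant. Every problem is time consistent if and only if, for each $t\ge2$ and each finite set $M\subset[a,b]$ with $|M|\le K_t$, some $u\in U_t$ coincides with $\underline u_t$ on $M$. In that case,*

$$
\Phi_1(Z)=\rho_1(Z_1)+\sum_{t=2}^T\mathbb E\,\underline u_t(Z_t). \tag{4}
$$

*If $K_t=\infty$, the condition at stage $t$ is equivalent to $\underline u_t\in U_t$.*

*(ii) For every data process, $\Delta\le(T-1)/e$. The constant cannot be reduced, even for finite trees and finite sets of concave piecewise linear utilities.*

By (4), a state-independent model is time consistent only when it is an ordinary expected utility model from stage 2 onward. By Theorem 2(i), $(T-1)/e$ is the exact worst-case loss from solving a state-independent model with (2). Iancu, Petrik and Subramanian [13] study an analogous approximation question for coherent risk measures. The extremal calculation behind our constant is the equal-revenue calculation of robust pricing; compare [2].

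## 4. Kantorovich ball ambiguity sets

Let $\mathscr U_L^c$ be the set of concave $L$-Lipschitz functions in $\mathscr U$. Normalized utilities are distribution functions, so their Kantorovich distance is $\|u-v\|_1=\int_a^b|u-v|$. For a nominal utility $\tilde u\in\mathscr U_L^c$, define

$$
\mathbb B(\tilde u,r)=\{u\in\mathscr U_L^c:\|u-\tilde u\|_1\le r\}.
$$

### 4.1. State-independent balls

**Corollary 1.** *In the setting of Theorem 3(i), let $U_t=\mathbb B(\tilde u_t,r_t)$. Every problem is time consistent if and only if, for each $t\ge2$, either $r_t=0$ or $r_t\ge\int_a^b\tilde u_t-(b-a)/2$.*

The second alternative says that the ball contains the risk-neutral utility.

### 4.2. Piecewise linear approximation

Take a grid $a=y_1<\dots<y_N=b$ with largest spacing $\beta$, and let $Iu$ be the linear interpolant of $u$. Let $\mathbb B_N(\tilde u,r)$ consist of the members of $\mathbb B(I\tilde u,r)$ that are affine on each cell.

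Let $V_t$ and $\widetilde V_t$ solve (2) with the balls $\mathbb B$ and $\mathbb B_N$, respectively. The data $\tilde u_t,r_t,L_t$ and the grid may depend on $\xi_{[t-1]}$. We assume that these data and both set-valued maps are measurable.

The bound in [14, Theorem 2] is $6\max\{2,L\}\beta$ per stage. Related first-order estimates appear in [11], and Wei, Liu and Xu [19, Proposition 5.1] sharpen the constant for uniform interpolation. With a concave center and a positive radius, the error in the value function is of second order.

**Theorem 4 (Error bound).** *For every problem and every $t$,*

$$
|V_t-\widetilde V_t|\le\sum_{s=t}^T\mathbb E_{t-1}\left[\frac{L_s^{3/2}\beta_s^2}{4\sqrt{8r_s+L_s\beta_s^2}}\right]. \tag{5}
$$

*Let $[a,b]=[0,1]$, $L_s=2$, $\beta_s=1/(2m+1)$ and $r_s=j(j+1)\beta_s^2$, with integers $0\le j\le m$. Then there is an instance whose error is at least half of this bound, and equals the bound when $j=0$.*

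Each term inside the expectation is at most $L_s\beta_s/4$. For fixed $L$ and $r>0$, accuracy $\varepsilon$ per stage needs $O(\varepsilon^{-1/2})$ breakpoints, whereas the first-order bound asks for $O(\varepsilon^{-1})$. No smoothness is assumed.

## 5. Concluding remarks

With normalized utilities and a branching data process, rectangularity is exactly the condition for time consistency. Coupling the utility functions across histories or stages therefore either leaves the objective unchanged or makes some problem time inconsistent.

Two questions remain. We have not determined whether the logarithmic factor arising from (3) is necessary. We have also not treated recursive utilities or ambiguity sets that depend on past decisions.

---

# Electronic Companion

## EC.1. Proofs

We use three standard results.

- **Berge [3].** The maximum of a jointly usc function over a nonempty, compact-valued, usc set-valued map is usc in the parameter.
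- **Brown and Purves [4, Corollary 1].** Let $f$ be a real Borel function on a Borel subset $D$ of a product of Polish spaces. If each section $D_w$ is nonempty and compact and each $f(w,\cdot)$ is usc, then a maximizer can be chosen as a Borel function of $w$.
- **Ekeland [5].** Let $f$ be continuous and bounded below on a nonempty complete metric space $(\mathcal K,d)$. For every $\varepsilon>0$ there is $z\in\mathcal K$ such that $f(z)-f(z')\le\varepsilon d(z,z')$ for all $z'\in\mathcal K$.

### EC.1.1. The nested problem

The first lemma is the usual verification argument; compare [18].

**Lemma EC.1.** *Under Assumption 1, Bellman policies exist. Every policy satisfies $\Psi_t(Z^x)\le V_t(x_{[t-1]},\xi_{[t-1]})$, and Bellman policies satisfy equality almost surely for every $t$. Equality at $t=1$ holds only for Bellman policies.*

*Proof.* Suppose that $V_{t+1}$ is bounded, Borel and usc in $x_{[t]}$. The function maximized in (2) is

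$$
Q_t(x_{[t]},\xi_{[t-1]})=\rho_t(h_t(x_t,\xi_{[t]}))+\mathbb E_{t-1}V_{t+1}(x_{[t]},\xi_{[t]}).
$$

It is bounded, and it is Borel by Assumption 1. Each $u\circ h_t$ is usc in $x_t$, because $u$ is continuous and nondecreasing. Upper semicontinuity is preserved by expectations of bounded functions (Fatou's lemma) and by infima. Hence $Q_t$ is usc in $x_{[t]}$.

The first two results above give a Borel maximizer and show that $V_t$ is bounded, Borel and usc in $x_{[t-1]}$. Backward induction therefore defines all the $V_t$, and composing the maximizers gives a Bellman policy.

Along any policy, put $g_s=V_s-Q_s\ge0$. Telescoping gives

$$
\Psi_t(Z^x)=V_t-\mathbb E_{t-1}\sum_{s=t}^Tg_s,
$$

which proves the remaining assertions. ∎

### EC.1.2. Three lemmas for necessity

In this subsection, Assumptions 1 and 2 hold. Fix $t\ge2$ and rewards $C_1,\dots,C_{t-1}$. Drop the index $t$ from $\rho_t,A_t,p_t,\theta_t$ and $\kappa_t$. For a stage-$t$ reward $Y$, put

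$$
F(Y)=\Phi_1(C_1,\dots,C_{t-1},Y,a,\dots,a).
$$

In a test problem with these earlier rewards, the overall objective is $F$ and the stage-$t$ objective is $\rho$. Both are monotone.

A *level* is a Borel function of $\xi_{[t-1]}$ with values in $[0,1]$. For levels $S$ and $S'$, write $S\lhd S'$ if, at almost every history, either $S<S'$ or $S'=1$. Null sets of histories are ignored below.

**Lemma EC.2.** *If $\rho(Y)\lhd\rho(Y')$, then $F(Y)\le F(Y')+\Gamma_t$.*

*Proof.* Consider the test problem with stage-$t$ reward

$$
h(x)=a+(1-2x)^+(Y-a)+(2x-1)^+(Y'-a).
$$

Let $x$ solve its stage-$t$ subproblem. Where $\rho(Y)<\rho(Y')$, we must have $x>\frac12$, since otherwise $h(x)\le Y$ and the choice $1$ is strictly better. Hence $h(x)\le Y'$ there. Elsewhere $\rho(Y')=1$, so $\mathbb E_{t-1}u_t(Y')=1$ for every $\vec u\in\mathcal U$.

It follows that $F(h(x))\le F(Y')$, and so $v^*\le F(Y')+\Gamma_t$. The policy $x=0$ shows that $F(Y)\le v^*$. ∎

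The next lemma is the central step. It turns this ordinal comparison into additivity.

**Lemma EC.3.** *Let $\gamma\ge0$. Suppose that $F(Y)\le F(Y')+\gamma$ whenever $\rho(Y)\lhd\rho(Y')$. Then, for every $Y$ and every $k\ge1$,*

$$
F(Y)\le F(a)+\mathbb E\rho(Y)+k\gamma+\mathbb E[\theta^k]. \tag{EC.1}
$$

*Proof.* Put $c(\vec u)=\mathbb E\sum_{s<t}u_s(C_s)-F(a)$, and define the defect

$$
D(Y)=F(Y)-F(a)-\mathbb E\rho(Y)
=\inf_{\vec u\in\mathcal U}\Big\{c(\vec u)+\mathbb E\big[\mathbb E_{t-1}u_t(Y)-\rho(Y)\big]\Big\}.
$$

*Step 1. Mixing a sure reward with an endpoint does not increase the defect.* By compactness, $\underline u(y)=\min_{u\in\mathcal U_t(\xi_{[t-1]})}u(y)$ is continuous in $y$. It is nondecreasing from $0$ to $1$, and it is Borel in the history. For a level $S$, the reward

$$
W_S=\min\{y:\underline u(y)\ge S\}
$$

is therefore $\mathcal F_{t-1}$-measurable and satisfies $\rho(W_S)=S$.

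Define $f_0(s)=ps$ and $f_1(s)=p+(1-p)s$. Call a Borel function $i(\xi_{[t-1]})\in\{0,1\}$ a *digit*, and put

$$
Y_{S,i}=\begin{cases}
W_S\mathbf 1_A+a\mathbf 1_{A^c}&\text{where }i=0,\\
b\mathbf 1_A+W_S\mathbf 1_{A^c}&\text{where }i=1.
\end{cases}
$$

The normalization gives $\mathbb E_{t-1}u(Y_{S,i})=f_i(u(W_S))$ for every $u\in\mathscr U$. Hence $\rho(Y_{S,i})=f_i(S)$. Since $u_t(W_S)\ge S$ and $f_i$ has slope in $(0,1)$,

$$
f_i(u_t(W_S))-f_i(S)\le u_t(W_S)-S\qquad\text{for all }\vec u\in\mathcal U.
$$

Substituting into the formula for $D$ gives

$$
D(Y_{S,i})\le D(W_S). \tag{EC.2}
$$

*Step 2. One application of $f_i$ costs at most $\gamma$.* For a level $S>0$, define

$$
G(S)=\sup\{F(Y):\rho(Y)\lhd S\}-F(a)-\mathbb ES.
$$

Since $F(Y)\le F(b)=F(a)+1$, we have $G(1)\le0$. We claim that

$$
G(f_i(S))\le G(S)+\gamma. \tag{EC.3}
$$

Take $Y$ with $\rho(Y)\lhd f_i(S)$, and take $\varepsilon\in(0,1)$. Where $S=1$, put $S'=1$. Where $S<1$, we have $f_i(S)<1$, so $\rho(Y)<f_i(S)$. On that set, put

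$$
S'=(1-\varepsilon)S+\varepsilon\max\{0,f_i^{-1}(\rho(Y))\}.
$$

The maximum is strictly less than $S$, and $S'$ lies strictly between the two. Consequently,

$$
S-\varepsilon\le S'\le S,\qquad S'\lhd S,\qquad \rho(Y)\lhd f_i(S').
$$

The hypothesis and (EC.2) now give

$$
\begin{aligned}
F(Y)&\le\gamma+F(Y_{S',i})
=\gamma+F(a)+\mathbb Ef_i(S')+D(Y_{S',i})\\
&\le\gamma+F(a)+\mathbb Ef_i(S)+D(W_{S'}).
\end{aligned}
$$

Because $\rho(W_{S'})=S'\lhd S$, we have $D(W_{S'})\le G(S)+\varepsilon$. Letting $\varepsilon\to0$ and taking the supremum over $Y$ proves (EC.3).

*Step 3. Expansion of $\rho(Y)$.* At each history, the $2^k$ intervals $f_{i_1}\circ\dots\circ f_{i_k}([0,1))$ partition $[0,1)$ and have length at most $\theta^k$. Choose the digits so that the corresponding interval contains $\rho(Y)$. Where $\rho(Y)=1$, let all digits equal $1$. These choices are Borel.

The level $S=f_{i_1}\circ\dots\circ f_{i_k}(1)$ satisfies $\rho(Y)\lhd S$ and $S\le\rho(Y)+\theta^k$. All intermediate levels in this composition are positive, so $k$ applications of (EC.3) give $G(S)\le k\gamma$. Thus $F(Y)\le F(a)+\mathbb ES+k\gamma$, which implies (EC.1). ∎

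The last lemma recovers the ordinal comparison from choices on line segments alone, in the spirit of recovering preferences from demand [16].

**Lemma EC.4.** *Assume the concavity and Lipschitz conditions of Theorem 1, together with condition (v). If $\rho(Y)\lhd\rho(Y')$, then $F(Y)\le F(Y')$.*

*Proof.* By Assumption 1, we may take $\kappa$ Borel. At each history, $\rho$ is concave and $\kappa$-Lipschitz for the uniform norm on rewards. For any rewards $R$ and $R'$,

$$
F(R)-F(R')\le\mathbb E\min\{1,\kappa(R-R')^+\}. \tag{EC.4}
$$

Condition (v) has the following consequence.

$(*)$ If, at almost every history, either $R=R'$ or $x\mapsto\rho((1-x)R+xR')$ is strictly increasing on $[0,1]$, then $F(R)\le F(R')$.

Indeed, in the corresponding linear test problem, every solution of the stage-$t$ subproblem has reward $R'$, and one such solution is optimal.

Let $B=\{\rho(Y)<\rho(Y')\}$. Off $B$ we have $\rho(Y')=1$, so replacing $Y$ by $Y'$ there cannot decrease $F(Y)$. We may thus assume $Y=Y'$ off $B$. Put $\delta=\rho(Y')-\rho(Y)$ and

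$$
R(\alpha,\eta)=a+\alpha(Y-a)+\eta(Y'-a).
$$

Let $\mathcal K$ be the set of pairs of levels $(\alpha,\eta)$ with $\alpha+\eta\le1$, with $\alpha=0$ off $B$, and with

$$
F(R(\alpha,\eta))\ge F(Y),\qquad \rho(R(\alpha,\eta))+\alpha\delta\le\rho(Y'). \tag{EC.5}
$$

The set $\mathcal K$ contains $(\mathbf 1_B,\mathbf 1_{B^c})$. It is closed in $L^1\times L^1$, as one sees by passing to an almost surely convergent subsequence and using (EC.4). Fix $\varepsilon>0$. Ekeland's principle gives $(\alpha,\eta)\in\mathcal K$ such that

$$
\mathbb E(\alpha-\alpha')\le\varepsilon\,\mathbb E\big(|\alpha-\alpha'|+|\eta-\eta'|\big)
\quad\text{for all }(\alpha',\eta')\in\mathcal K. \tag{EC.6}
$$

Write $R=R(\alpha,\eta)$, and suppose that $B'=\{\alpha>2\varepsilon\}\subset B$ has positive probability. At a history in $B'$, and for $\tau\in[0,1]$, let $\sigma(\tau)$ be the one-sided derivative of $\rho$ at $R$ in the direction $R(0,\tau)-R$. This function is Lipschitz in $\tau$ and Borel in the history. Monotonicity gives $\sigma(0)\le0$. Concavity and (EC.5) give

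$$
\sigma(1)\ge\rho(Y')-\rho(R)\ge\alpha\delta>0.
$$

Let $\tau$ be the least solution of $\sigma(\tau)=\alpha\delta$, and put $g(z)=\rho((1-z)R+zR(0,\tau))$. Let $\lambda$ be the largest of $\frac12,\frac14,\dots$ with $g(2\lambda)>g(\lambda)$. It exists because $g'_+(0)=\alpha\delta>0$. Both $\tau$ and $\lambda$ are Borel. By concavity, $g$ is strictly increasing on $[0,\lambda]$, and

$$
g(\lambda)\le g(0)+\lambda\alpha\delta. \tag{EC.7}
$$

Set $\lambda=\tau=0$ off $B'$, and define $\alpha'=(1-\lambda)\alpha$ and $\eta'=(1-\lambda)\eta+\lambda\tau$. This pair satisfies the first inequality in (EC.5) by $(*)$ and the second by (EC.7). It therefore belongs to $\mathcal K$. However,

$$
\mathbb E(\alpha-\alpha')=\mathbb E[\lambda\alpha]>2\varepsilon\,\mathbb E\lambda
\ge\varepsilon\,\mathbb E\big(|\alpha-\alpha'|+|\eta-\eta'|\big),
$$

which contradicts (EC.6).

Hence $\alpha\le2\varepsilon$ almost surely, so $R\le Y'+2\varepsilon(b-a)$. By (EC.4) and (EC.5),

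$$
F(Y)\le F(Y')+\mathbb E\min\{1,2\varepsilon\kappa(b-a)\}.
$$

Let $\varepsilon\to0$ and apply dominated convergence. ∎

### EC.1.3. Proof of Theorem 1

*(i) implies (ii) and (iii).* For every $Z$ and $t$,

$$
\Phi_1(Z)\ge\mathbb E\sum_{s<t}\rho_s(Z_s)+\mathbb E\Phi_t(Z)
\ge\mathbb E\sum_{s<t}\rho_s(Z_s)+\mathbb E\Psi_t(Z)=\Psi_1(Z).
$$

Under (i), equality holds throughout. Since $\Phi_t\ge\Psi_t$, we obtain $\Phi_t(Z)=\Psi_t(Z)$ almost surely. Lemma EC.1 at $t=1$ gives (ii) and the existence of an optimal policy. At general $t$, it shows that every Bellman policy solves the stage-$t$ subproblem. This gives (iii).

*(ii) implies (i).* Apply $v^*=V_1$ to the problem that has no choices and has reward process $Z$.

*(iii) implies (iv), and (iv) implies (v).* These follow from the definitions.

*(iv) implies (i).* Condition (iv) gives $\Gamma_t=0$ for all $t\ge2$. By Lemma EC.2, Lemma EC.3 applies with $\gamma=0$. Since $\theta_t<1$ almost surely, $\mathbb E[\theta_t^k]\to0$ as $k\to\infty$. Hence

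$$
\Phi_1(Z_1,\dots,Z_t,a,\dots,a)\le\Phi_1(Z_1,\dots,Z_{t-1},a,\dots,a)+\mathbb E\rho_t(Z_t).
$$

Sum over $t=2,\dots,T$ and use $\Phi_1(Z_1,a,\dots,a)=\rho_1(Z_1)$. This gives $\Phi_1(Z)\le\Psi_1(Z)$, and the reverse inequality always holds.

*(v) implies (i) in the concave Lipschitz case.* Repeat the last argument with Lemma EC.4 in place of Lemma EC.2. ∎

### EC.1.4. Proof of Theorem 2

*Part (i).* We have $\Psi_1\le\Phi_1\le\Psi_1+\Delta$, and Bellman policies maximize $\Psi_1$ with value $V_1$. This proves the first sentence.

For the second, we may assume $\varepsilon<\Delta$. Choose $Z$ with $\Phi_1(Z)-\Psi_1(Z)\ge\Delta-\varepsilon/2$, and put $\ell=\Psi_1(Z)+\varepsilon/2$. Then $\ell\le\Phi_1(Z)\le T$.

Consider constant reward processes $Z'$ with $Z'_1\in[a,b]$ and $Z'_t\in\{a,b\}$ for $t\ge2$. They satisfy $\Phi_1(Z')=\Psi_1(Z')$. This common value takes every value in $[0,T]$, because $y\mapsto\rho_1(y)$ is continuous from $0$ to $1$. Choose $Z'$ with value $\ell$.

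Now let the first decision select between $Z$ and $Z'$, by taking $\mathscr X_1=\{0,1\}$ and $\mathscr X_t=\{x_{t-1}\}$ for $t\ge2$. Every Bellman policy selects $Z'$ and loses at least $\Phi_1(Z)-\ell\ge\Delta-\varepsilon$.

*Part (ii).* In a stage-$t$ test problem, a Bellman policy solves the stage-$t$ subproblem. Part (i) therefore gives $\Gamma_t\le\Delta$. For the upper bound, apply Lemmas EC.2 and EC.3 with $\gamma=\Gamma_t$, and sum over $t$ as in the proof of Theorem 1. ∎

### EC.1.5. Proof of Theorem 3

Put $J_t(Y)=\min_{u\in U_t}\mathbb Eu(Y)$. Then $\Phi_1(Z)=\sum_tJ_t(Z_t)$, $J_1=\rho_1$, and

$$
J_t(Y)\ge\mathbb E\rho_t(Y)\ge\mathbb E\,\underline u_t(Y). \tag{EC.8}
$$

Rectangularity means that the first inequality is an equality for all $t$ and $Y$.

*Part (i).* Fix $t\ge2$. Call a finite set *attained* if some $u\in U_t$ equals $\underline u_t$ on it. By compactness and the finite intersection property, all finite sets are attained if and only if $\underline u_t\in U_t$.

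Suppose that all finite sets of at most $K_t$ points are attained. If $K_t<\infty$, a stage-$t$ reward takes at most $K_t$ values almost surely. If $K_t=\infty$, then $\underline u_t\in U_t$. In both cases, equality holds throughout (EC.8). When this is true for every $t\ge2$, we obtain (4) and rectangularity, and Theorem 1 gives time consistency.

Conversely, suppose that every problem is time consistent. By Theorem 1, $J_t=\mathbb E\rho_t$. Choose $B\in\mathcal F_1$ with $0<\mathbb P(B)<1$. Given a finite $n\le K_t$, we can partition $B$ and $B^c$ into $m\ge1$ and $m'\ge1$ non-null events of $\mathcal F_t$, with $m+m'\ge n$.

Let $M$ and $M'$ be nonempty attained sets with $|M|\le m$ and $|M'|\le m'$. Let $Y$ take exactly the values in $M$ on $B$ and exactly those in $M'$ on $B^c$, each with positive probability. Since $B\in\mathcal F_{t-1}$, we have $\rho_t(Y)=\mathbb E_{t-1}\underline u_t(Y)$. Hence $J_t(Y)=\mathbb E\,\underline u_t(Y)$. A minimizer in $J_t(Y)$ must then equal $\underline u_t$ on $M\cup M'$, so this union is attained.

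Singletons are attained. Adding one point at a time shows that all sets of at most $m$ points are attained, and likewise for $m'$. One more union covers all sets of at most $m+m'$ points, and hence all sets of $n$ points.

*Part (ii), upper bound.* Let $c=J_t(Y)$, and let $H$ be the distribution function of $Y$. For every $u\in U_t$ and every $y$,

$$
1-c\ge\mathbb E[1-u(Y)]\ge(1-u(y))H(y).
$$

Thus $1-\underline u_t(Y)\le\min\{1,(1-c)/H(Y)\}$ almost surely. Since $\mathbb P(H(Y)\le s)\le s$,

$$
1-\mathbb E\,\underline u_t(Y)\le\int_0^1\min\Big\{1,\frac{1-c}{s}\Big\}\,ds=(1-c)-(1-c)\ln(1-c),
$$

with $0\ln0=0$. By (EC.8),

$$
J_t(Y)-\mathbb E\rho_t(Y)\le-(1-c)\ln(1-c)\le1/e.
$$

Summing over $t\ge2$ gives the bound.

*Part (ii), sharpness.* Let $[a,b]=[0,1]$ and $m\ge2$. Let $\xi_1$ be uniform on $\{1,\dots,m\}$, and let the later $\xi_t$ be independent fair coins. Put $y_i=m^{i-m-1}$ for $i=1,\dots,m+1$. For $j=1,\dots,m$, define $w_j=\min\{1,m/(ej)\}$ and

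$$
u^j(y)=(1-w_j)\min\{1,y/y_1\}+w_j\min\{1,y/y_{j+1}\}.
$$

These functions are concave, piecewise linear and normalized. Take $U_t=\{u^1,\dots,u^m\}$ and $Z_t=y_{\xi_1}$ for all $t$.

We have $u^j(y_i)=1$ for $i>j$ and $u^j(y_i)\ge1-w_j$ for all $i$. Hence $\mathbb Eu^j(Z_t)\ge1-jw_j/m\ge1-1/e$, and so $J_t(Z_t)\ge1-1/e$. For $t\ge2$, the reward $Z_t$ is $\mathcal F_{t-1}$-measurable. Therefore

$$
\mathbb E\rho_t(Z_t)\le\frac1m\sum_{j=1}^mu^j(y_j)\le1+\frac1m-\frac1m\sum_{j=1}^mw_j.
$$

As $m\to\infty$, the right-hand side tends to $1-\int_0^1\min\{1,1/(es)\}\,ds=1-2/e$. Hence $\Delta\to(T-1)/e$. ∎

### EC.1.6. Proof of Corollary 1

Drop the index $t$ and put $\bar r=\int_a^b\tilde u-(b-a)/2$. The ball is compact by the Arzelà–Ascoli theorem. If $r=0$, it is a singleton. If $r\ge\bar r$, it contains the affine utility, which lies below every member of $\mathscr U_L^c$. In both cases, the condition of Theorem 3(i) holds.

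Let $0<r<\bar r$. By continuity, there is $c\in(a,b)$ such that replacing $\tilde u$ on $[a,c]$ by its chord gives a function $v\in\mathscr U_L^c$ at distance exactly $r$ from $\tilde u$. Put $y=(a+c)/2$. If $u\in\mathbb B(\tilde u,r)$ and $u(y)\le v(y)$, concavity gives

$$
\int_a^cu\le(c-a)u(y)\le\int_a^cv=\int_a^c\tilde u-r.
$$

Since $\|u-\tilde u\|_1\le r$, equality holds throughout and $u=\tilde u$ on $[c,b]$. Equality in the first step forces $u$ to be affine on $[a,c]$, so $u=v$. Thus $v$ is the only member of the ball that is minimal at $y$.

In the same way, a chord over some $[c',b]$ with $c'>a$ gives the only member $v'$ that is minimal at $y'=(c'+b)/2$. We have $v<\tilde u$ on $(a,c)$ and $v'=\tilde u$ on $[a,c']$, so $v\ne v'$. The condition of Theorem 3(i) therefore fails for $M=\{y,y'\}$. ∎

### EC.1.7. Proof of Theorem 4

Fix a stage and a history, and put $\delta=L\beta^2/8$.

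*Step 1. Two estimates.* For $u,v\in\mathscr U_L^c$, we claim that

$$
Iu\le u,\qquad\|u-Iu\|_1\le\delta, \tag{EC.9}
$$

$$
\|u-v\|_\infty\le\sqrt{L\|u-v\|_1/2}. \tag{EC.10}
$$

Suppose that the slope of $u$ drops by $d$ across a cell of length $\ell$. The graph of $u$ lies in the triangle formed by the chord and the tangents at the two ends. This triangle has area at most $d\ell^2/8$. The drops sum to at most $L$, which proves (EC.9).

For (EC.10), suppose that $h=v(y)-u(y)>0$, and let $s\in[0,L]$ be a supergradient of $u$ at $y$. For $z\ge0$, within $[a,b]$,

$$
(v-u)(y+z)\ge h-sz,\qquad(v-u)(y-z)\ge h-(L-s)z.
$$

Since $v-u$ vanishes at $a$ and $b$, both lower bounds reach zero within the interval. In particular $0<s<L$, and

$$
\|v-u\|_1\ge\frac{h^2}{2}\Big(\frac1s+\frac1{L-s}\Big)\ge\frac{2h^2}{L}.
$$

*Step 2. Discretization acts as a change of radius.* Fix a probability measure $\mu$ on $[a,b]$. Let $\phi(r)$ and $\phi_N(r)$ be the infima of $\int u\,d\mu$ over $\mathbb B(\tilde u,r)$ and $\mathbb B_N(\tilde u,r)$. We claim that

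$$
\phi(r+\delta)\le\phi_N(r),\qquad\phi_N(r+\delta)\le\phi(r). \tag{EC.11}
$$

The first inequality holds because (EC.9) gives $\mathbb B_N(\tilde u,r)\subset\mathbb B(\tilde u,r+\delta)$.

For the second, take $u\in\mathbb B(\tilde u,r)$ and put $w=\min\{u,\tilde u\}\in\mathscr U_L^c$. Then $Iw\in\mathscr U_L^c$, $Iw\le u$ and $Iw\le I\tilde u\le\tilde u$. Moreover,

$$
\|I\tilde u-Iw\|_1\le\int_a^b(\tilde u-w)+\int_a^b(w-Iw)\le r+\delta.
$$

So $Iw$ belongs to $\mathbb B_N(\tilde u,r+\delta)$, and its integral is at most that of $u$.

*Step 3. Sensitivity to the radius.* Let $f$ be either $\phi$ or $\phi_N$. It is convex, since a convex combination of feasible functions is feasible for the same combination of radii. By (EC.10), $f(0)-f(z)\le\sqrt{Lz/2}$. Therefore

$$
f(r)-f(r+\delta)\le\frac{\delta}{r+\delta}\big(f(0)-f(r+\delta)\big)
\le\delta\sqrt{\frac{L}{2(r+\delta)}}=\frac{L^{3/2}\beta^2}{4\sqrt{8r+L\beta^2}}.
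$$

By (EC.11), the last expression bounds $|\phi(r)-\phi_N(r)|$ for every $\mu$. Denote it by $e_t$. Taking $\mu$ to be the conditional law of $h_t(x_t,\xi_{[t]})$ in (2), we obtain

$$
|V_t-\widetilde V_t|\le e_t+\sup_{x_t}\mathbb E_{t-1}|V_{t+1}-\widetilde V_{t+1}|.
$$

Backward induction proves (5).

*Step 4. Sharpness.* Take the parameters in the theorem, a uniform grid, $\tilde u(y)=\min\{2y,1\}$, and all rewards equal to $\frac12$. Then $\delta=\beta^2/4$, and the bound per stage is $\delta/\sqrt{r+\delta}$.

Put $\ell=(j+\frac12)\beta=\sqrt{r+\delta}$. The points $\frac12\pm\ell$ belong to the grid. Replace $\tilde u$ between them by its chord. The resulting function lies below $I\tilde u$, at distance $\ell^2-\delta=r$ from it, and has value $1-\ell$ at $\frac12$. Hence $\phi_N(r)\le1-\sqrt{r+\delta}$, while (EC.10) gives $\phi(r)\ge1-\sqrt r$. Thus

$$
\phi(r)-\phi_N(r)\ge\frac{\delta}{\sqrt{r+\delta}+\sqrt r}.
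$$

This is at least half of the bound, and it equals the bound when $r=0$. The errors add over the stages. ∎

## EC.2. Examples showing that the hypotheses are needed

In both examples, $T=2$, $[a,b]=[0,1]$, $\xi_1$ is a fair coin, and $\mathcal U=U_1\times U_2$ with $U_1$ a singleton. The trees are finite, so optimal policies exist.

**Example EC.1 (No branching).** Let $\xi_2$ be constant. Let $U_2=\{u,v\}$, where $u,v\in\mathscr U$ are strictly increasing and satisfy $u(y)<v(y)$ and $u(y')>v(y')$ for some $y,y'$.

The objective is strictly increasing in the second-stage reward at each node. An optimal policy therefore maximizes that reward at both nodes, so every problem is time consistent. If the rewards at the two nodes are $y$ and $y'$, however, then

$$
\min\{u(y)+u(y'),\,v(y)+v(y')\}>u(y)+v(y').
$$

Hence $\mathcal U$ is not rectangular.

**Example EC.2 (No normalization).** Let $\xi_2$ be a second, independent fair coin. Let $U_2$ consist of $y\mapsto y$ and $y\mapsto\frac14+\frac y2$, and put $w(z)=\min\{z,\frac14+\frac z2\}$.

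The second stage contributes $w(\mathbb EZ_2)$ to $\Phi_1$, and $\Phi_2=w(\mathbb E_1Z_2)$. Since $w$ is strictly increasing, an optimal policy maximizes $\mathbb E_1Z_2$ at both nodes. Every problem is therefore time consistent. If $Z_2$ equals $0$ after one outcome of $\xi_1$ and $1$ after the other, it contributes $\frac12$ to $\Phi_1$ and $\frac38$ to $\Psi_1$. Hence $\mathcal U$ is not rectangular.
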